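# Condition-Number-Free Descent Ascent Methods for Nonsmooth Minimax Problems with Few Stiff Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonconvex-strongly-concave minimax problems with nonsmooth regularizers. In the worst case, finding an $\epsilon$-stationary point takes $\Omega(\sqrt\kappa\,\epsilon^{-2})$ gradient evaluations, where $\kappa$ is the condition number. We show that $\sqrt\kappa$ can be replaced by the *number* of ill-conditioned directions. Suppose that at each point the normalized Hessian blocks have at most $k$ large singular values. These values may be arbitrarily large, their directions may be unknown and vary from point to point, and the Hessian need not be Lipschitz. We give a deterministic ellipsoidal descent ascent (EDA) method with gradient complexity $O(k\epsilon^{-2}+k\log\kappa)$ in every dimension. The same bound holds without any spectral assumption if the maximizing variable has dimension at most $k$. We also prove a lower bound of $\Omega(\min\{k,\sqrt\kappa\}\epsilon^{-2})$ for all deterministic first-order methods. Hence the leading term is optimal up to an absolute constant for every $k\le\sqrt\kappa$.

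## 1 Introduction

Fair classification, robust training and policy evaluation lead to minimax problems of the form

$$\min_{x\in\mathbb R^d}\max_{y\in\mathcal Y}\ \{f(x,y)+g(x)-h(y)\},\tag{1}$$

where $\mathcal Y\subseteq\mathbb R^p$ is closed and convex, and $g,h$ are convex and possibly nonsmooth. The function $f$ is $L_f$-smooth, possibly nonconvex in $x$, and $\mu$-strongly concave in $y$. The modulus $\mu$ often comes from a small regularizer, so $\kappa=L_f/\mu$ can be huge.

Huang, Wu and Huang [1] proposed to reduce the effect of $\kappa$ by mirror descent ascent (MDA) with dynamic mirror functions. Their experiments show large gains from adaptive metrics. Their analysis, however, uses only the strong convexity modulus $\rho$ of the mirror function. Multiplying that function and the stepsize by a common factor shrinks their stationarity measure without changing the iterates. At $\rho=1$, their Theorem 2 gives $O(\kappa^3\epsilon^{-2})$. Moreover, no method improves on $\sqrt\kappa\,\epsilon^{-2}$ over the whole class [5, 6, 7].

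This leaves open the question behind [1]: *when can a metric learned from gradients remove the condition number, and at what cost?* We show that the cost is a constant number of gradients per stiff direction per descent step, however stiff the direction is.

Table 1: Deterministic gradient complexities for (1), with $L_f$ and the initial errors fixed. Logarithmic factors hidden by $\tilde O$ multiply $\epsilon^{-2}$.

| Algorithm | Reference | Extra structure | Gradient complexity |
|---|---|---|---|
| MDA ($\rho=1$) | [1] | none | $O(\kappa^3\epsilon^{-2})$ |
| PAGDA | [2] | none | $O(\kappa^2\epsilon^{-2})$ |
| MAPGDA | [3] | none | $\tilde O(\kappa^{3/2}\epsilon^{-2})$ |
| Accelerated proximal point | [4, 5] | no regularizers | $\tilde O(\sqrt\kappa\,\epsilon^{-2})$ |
| Restarted cutting planes in $y$ | based on [9, 10] | $p\le k$ | $\tilde O(k\epsilon^{-2})$ |
| EDA | Theorem 3 | $k$ stiff directions, or $p\le k$ | $O(k\epsilon^{-2}+k\log\kappa)$ |
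| Lower bound | Theorem 4 | $p=k$ | $\Omega(\min\{k,\sqrt\kappa\}\epsilon^{-2})$ |

We make three contributions.

1) We prove a **structure theorem**. A pointwise bound on the number of stiff directions forces all suitably normalized gradient differences to lie near one subspace of dimension $O(k)$. The error does not depend on the stiffness.

2) We propose **EDA**, which carries its learned metric from each proximal subproblem to the next. The condition number is paid for once, through an additive logarithm. For nonconvex-concave problems with a $p$-dimensional dual variable, this gives $O(p\epsilon^{-2})$.

3) We prove a **matching lower bound**, using a construction that reuses the same $k$ dual coordinates at every stage.

## 2 Related Works

### 2.1 Minimax Optimization Methods

Proximal descent ascent methods for (1) were analyzed in [1, 2, 3]. Proximal point reductions attain $\tilde O(\sqrt\kappa\,\epsilon^{-2})$ in the smooth case [4, 5], and our outer loop is of this type. The lower bounds of [5, 6, 7] use a fresh block of dual coordinates at each stage, so their dual dimension grows with $\epsilon^{-2}$.

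If $f$ is affine in $y$, then $O(p)$ gradients determine a prox-linear step, which gives $O(p\epsilon^{-2})$ [8]. For general concave dependence on a low-dimensional variable, one can run a cutting-plane method in that variable [9]. Fomin and Gasnikov [10] showed that its inner solves need not be accurate. Restarting such a method at every proximal step costs a logarithmic factor each time. It also requires a low-dimensional block that is known in advance.

### 2.2 Spectral and Cutting-Plane Methods

For quadratics, the conjugate gradient method benefits from having few outlying eigenvalues [11]. Liu et al. [12] obtain spectrum-dependent bounds for minimization, and treat non-quadratic objectives under a Lipschitz Hessian. Gladin [13] gives a cutting-plane method that adapts when the observed gradients lie near a low-dimensional subspace. Our Theorem 1 derives a property of this kind from a pointwise assumption.

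Our inner step is a regularized form of the inscribed ellipsoid method [14]. Regularized log-determinant potentials appear in [15]. Gaussian relative entropy under margin constraints is used in confidence-weighted learning [16]. Our stopping test is an accuracy certificate in the sense of [17]. The lower bound combines the chain of [18, 19], the $\ell_\infty$ resisting oracle of [20], and local smoothing in the spirit of [21].

## 3 Preliminaries

### 3.1 Notations

We write $z=(x,y)$ and $n=d+p$, and $z_x$ denotes the first block of $z$. Norms are Euclidean, $\|a\|_\Sigma^2=a^\top\Sigma a$, and $\log$ is the natural logarithm. Let

$$\Phi(x)=\max_{y\in\mathcal Y}\{f(x,y)-h(y)\},\qquad P=\Phi+g,$$

and let $y^*(x)$ be the maximizer. A point $x$ is **$\epsilon$-stationary** if

$$\operatorname{dist}(0,\nabla\Phi(x)+\partial g(x))\le\epsilon.$$

By monotonicity of $\partial g$, the gradient mapping of [1] then has norm at most $\epsilon/\rho$, for every stepsize and every $\rho$-strongly convex mirror function. Gradient complexity counts evaluations of $\nabla f$. The functions $g$ and $h$ are known.

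### 3.2 Assumptions

**Assumption 1.** *On $\mathbb R^d\times\mathcal Y$, the gradient of $f$ is $L_f$-Lipschitz and $f$ is $\mu$-strongly concave in $y$. For some $\ell\in[\mu,L_f]$, the function $f+\frac\ell2\|x\|^2$ is convex in $x$.*

The choice $\ell=L_f$ is always valid.

**Assumption 2.** *The functions $g,h$ are proper, closed and convex, with $\operatorname{dom}h\subseteq\mathcal Y$. We know $(x_1,y_1)\in\mathbb R^d\times\mathcal Y$ and finite bounds $\Delta\ge P(x_1)-\inf P$ and $\Delta_1\ge\|y_1-y^*(x_1)\|$.*

Both $g$ and $h$ may include indicators of constraint sets.

**Assumption 3** ($k$ stiff directions). *For a known integer $k\ge1$, one of the following holds.*

*(a) $p\le k$ and $\ell=L_f$.*

*(b) $\mathcal Y=\mathbb R^p$, the function $f$ is twice differentiable, and at every point each of the matrices*

$$\nabla^2_{xx}f/\ell,\qquad \nabla^2_{xy}f/\sqrt{\ell\mu},\qquad \nabla^2_{yy}f/\mu$$

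*has at most $k$ singular values greater than $2$.*

Case (b) places no restriction on $d$ or $p$. For example, suppose that the $j$-th singular values of $\nabla^2_{xy}f$ and $\nabla^2_{yy}f+\mu I$ are at most $2^{1-j}L_f$. Then (b) holds with $\ell=L_f$ and $k=O(\log 2\kappa)$.

### 3.3 Normalization

In Section 4, in Theorems 1 and 2, and in the proofs of Theorems 1–3, we use the variables $\sqrt\ell\,x$ and $\sqrt\mu\,y$. In these variables $\ell=\mu=1$, and $\nabla f$ is $\kappa$-Lipschitz. In terms of the original parameters, the target accuracy becomes $\varepsilon=\epsilon/\sqrt\ell$, and the initial dual distance is at most $\bar\Delta_1=\sqrt\mu\,\Delta_1$. Define

$$F(z)=\big(\nabla_xf(z)+x,\ -\nabla_yf(z)-y\big),\qquad G(z)=g(x)+h(y)+\tfrac12\|z\|^2 .$$

Then $F$ is the monotone operator of the convex-concave function $\bar f=f+\frac12\|z\|^2$. It is $\beta$-Lipschitz with $\beta=\kappa+1$.

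Fix $\Lambda=10^6$ and $A=\Lambda+1$. Let $\mathcal R(v)$ be the unique solution $z$ of

$$0\in F(z)+\partial G(z)+\Lambda(z-v).\tag{2}$$

Since $F+\partial G$ is $1$-strongly monotone, the resolvent $\mathcal R$ is $(1-1/A)$-Lipschitz.

## 4 Ellipsoidal Descent Ascent Methods

We first give a routine that tracks $\mathcal R(v)$ while $v$ moves slowly. We then use it to solve (1).

### 4.1 Tracking Algorithm

The routine runs in phases. Phase $j$ receives an anchor $v_j$ and a radius $r_j$, and it knows the previous output $o_{j-1}$. Set

$$\alpha_j=\frac k{r_j^2},\quad \gamma_j=\frac{\Lambda r_j^2}4,\quad B_j=\{z:\|z-o_{j-1}\|\le3r_j\},\quad G_j=G+\frac\Lambda2\|\cdot-v_j\|^2 .$$

Each stored point $z_i$ gives a vector $a_i=(F(z_i),1)\in\mathbb R^{n+1}$ and a concave slack function

$$S_i(z)=\langle F(z_i),z_i-z\rangle+G_j(z_i)-G_j(z)+\begin{cases}0&\text{if }z_i\text{ was stored in phase }j,\\ 2\gamma_j&\text{if it was stored earlier.}\end{cases}\tag{3}$$

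For a positive definite matrix $X$, let $\phi(X)=\operatorname{tr}(X-I)-\log\det X\ge0$. For $\Sigma\succ0$ of size $n+1$, let $\Sigma_\circ$ be its leading $n\times n$ block, and let

$$\tau(\Sigma)=\frac{\det\Sigma}{\det\Sigma_\circ}=\min_{b\in\mathbb R^n}\|(b,1)\|_\Sigma^2 .$$

The next point and its metric are chosen together by solving

$$\min_{z\in B_j,\ \Sigma\succ0}\ \alpha_j\|z-o_{j-1}\|^2+\phi(\alpha_j\Sigma_\circ)-\log\tau(\Sigma)\quad\text{s.t.}\quad\|a_i\|_\Sigma\le S_i(z)\ \text{ for all stored } i.\tag{4}$$

Up to a constant, the objective equals $\alpha_j(\|z-o_{j-1}\|^2+\operatorname{tr}\Sigma_\circ)-\log\det\Sigma$. So (4) is a convex program in $(z,\Sigma^{1/2})$. Minimizing over $\Sigma$ leaves a strongly convex function of $z$ built from past gradients, which plays the role of the dynamic mirror function.

**Algorithm 1: Track$(v_j,r_j)$**

Before phase 1, a point $o_0\in\mathbb R^d\times\mathcal Y$ is given. Compute $z_0=\arg\min_{z\in B_1}\{\langle F(o_0),z\rangle+G_1(z)\}$, and store $z_0$ and $F(z_0)$.

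1. **while** $\max_{z\in B_j}\min_iS_i(z)>\gamma_j$ **do**
2. &emsp;Solve (4), evaluate $F$ at the minimizer $z$, and store $z$ and $F(z)$.
3. **end while**
4. **Output:** $o_j=\arg\max_{z\in B_j}\min_iS_i(z)$.

### 4.2 EDA Algorithm

EDA keeps a proximal center $c\in\mathbb R^d$. It also keeps an estimate $w\in\mathbb R^n$ of the saddle point of $f+g-h+\|x-c\|^2$. The stored points are retained between calls to Track.

**Algorithm 2: Ellipsoidal Descent Ascent (EDA)**

1. **Initialize:** $c=x_1$, $w=o_0=(x_1,y_1)$ and $\bar r=\varepsilon/(72A^2)$. Let $r$ be the least number in $\{\bar r,2\bar r,4\bar r,\dots\}$ with $r\ge2\kappa\sqrt\Delta+\bar\Delta_1$.
2. **loop**
3. &emsp;$o=\text{Track}\big(w+\tfrac2\Lambda(c,0),\,r\big)$.
4. &emsp;**if** $\|o-w\|>5Ar$ **then** move $w$ a distance $r$ toward $o$;
5. &emsp;**else if** $r=\bar r$ and $\|w_x-c\|>12A^2r$ **then** move $c$ a distance $r$ toward $w_x$;
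6. &emsp;**else if** $r>\bar r/\kappa^3$ **then** halve $r$;
7. &emsp;**else return** $x^+=\operatorname{prox}_g\big(2c-w_x-\nabla_xf(w)\big)$.

## 5 Convergence Analysis

Assumptions 1–3 hold in Theorems 1–3. All proofs are in Appendix A.

### 5.1 Convergence Analysis of the Tracking Algorithm

**Theorem 1** (structure). *For every $u\in\mathbb R^d\times\mathcal Y$ and $\gamma>0$, there is a subspace $E\subseteq\mathbb R^n$ with $\dim E\le16k$ such that, for all $z\in\mathbb R^d\times\mathcal Y$,*

$$\operatorname{dist}\big(F(z)-F(u),E\big)\le100\sqrt{k/\gamma}\,\Big(\langle F(z)-F(u),z-u\rangle+\tfrac12\|z-u\|^2+\gamma\Big).\tag{5}$$

**Remark 1.** Inequality (5) involves neither $\kappa$ nor the dimension. The subspace $E$ is used only in the analysis.

**Theorem 2** (tracking). *Run Algorithm 1 for $N$ phases, with $\|o_0-\mathcal R(v_1)\|\le2r_1$. The inputs may be chosen adaptively. Suppose that each transition satisfies either*

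$$r_{j+1}=r_j,\ \ \|v_{j+1}-v_j\|\le r_j,\qquad\text{or}\qquad r_{j+1}=r_j/2,\ \ v_{j+1}=v_j .$$

*Then $\|o_j-\mathcal R(v_j)\|\le r_j$ for all $j$. The total number of gradient evaluations is at most $1000\,k\,(N+\log\beta)$.*

### 5.2 Convergence Analysis of the EDA Algorithm

Our main result is stated in the original variables.

**Theorem 3.** *Algorithm 2 returns an $\epsilon$-stationary point of (1) after at most*

$$C\,k\left(\frac{\ell\Delta}{\epsilon^2}+\log\Big(2\kappa+\frac{L_f\Delta_1}{\epsilon}\Big)\right)\tag{6}$$

*gradient evaluations, where $C$ is an absolute constant.*

**Remark 2.** The leading term improves on $\sqrt\kappa\,\epsilon^{-2}$ whenever $k=o(\sqrt\kappa)$. In the example after Assumption 3, the factor $\sqrt\kappa$ becomes $\log\kappa$. The theorem also permits $k$ stiff directions in $\nabla^2_{xx}f$, so $\ell$ can be much smaller than $L_f$.

**Corollary 1** (no strong concavity). *Let $f$ be $L_f$-smooth and concave in $y$, and let $\mathcal Y\subset\mathbb R^p$ have diameter $D<\infty$. Let $g,h,x_1,y_1,\Delta$ be as in Assumption 2. Then*

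$$O\big(p\,(L_f\Delta\epsilon^{-2}+\log(2+L_fD/\epsilon))\big)$$

*gradient evaluations suffice to find a point at which the Moreau envelope $x\mapsto\min_{x'}\{P(x')+L_f\|x'-x\|^2\}$ has gradient norm at most $4\epsilon$.*

The dimension-free bound for this problem is $\tilde O(\epsilon^{-3})$ [4].

### 5.3 Lower Bound

**Theorem 4.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $k\ge1$, $\kappa\ge C_0$ and $L_f\Delta\ge C_0\epsilon^2$. Consider any deterministic algorithm that queries $(f,\nabla f)$ at arbitrary points. There is a $C^\infty$ instance satisfying Assumptions 1–3, with $p=k$, $\mathcal Y=\mathbb R^p$, $\ell=L_f$, $g=h=0$ and $\Delta_1=0$, on which the algorithm needs at least*

$$c_0\min\{k,\sqrt\kappa\}\,\frac{L_f\Delta}{\epsilon^2}$$

*queries to output an $\epsilon$-stationary point.*

**Remark 3.** The instance satisfies both (a) and (b) of Assumption 3. So for $\ell=L_f$, $k\le\sqrt\kappa$ and small $\epsilon$, the deterministic complexity of each class is $\Theta(kL_f\Delta\epsilon^{-2})$, with no logarithmic gap. For $k>\sqrt\kappa$ and no regularizers, the methods of [4, 5] match the lower bound up to logarithms.

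## 6 Conclusions

For $k\le\sqrt\kappa$, the leading gradient complexity of (1) is set by the number $k$ of stiff directions and does not depend on their stiffness. This is a result about oracle complexity. The constants are very large, and EDA stores every gradient and solves a convex program at each step. Cheap implementations, randomized lower bounds and stochastic gradients remain open.

## A Supplementary Materials

We begin with two known results and a matrix inequality.

**Lemma 1** (see [1, Lemma 1]). *The map $y^*$ is $\kappa$-Lipschitz. The function $\Phi$ is $L_f(1+\kappa)$-smooth, and $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$.*

**Lemma 2** ([18, 19]). *For each $N\ge1$ there is a $C^\infty$ function $H:\mathbb R^N\to\mathbb R$ such that:*

1. *$H(0)-\inf H\le12N$.*
2. *$\nabla H$ is $152$-Lipschitz, and $\|\nabla H\|_\infty\le23$.*
3. *If $|x_s|\le1/2$ for all $s\ge t$, then $\partial_sH(x)=0$ for all $s>t$.*
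4. *If $x_N=0$, then $\|\nabla H(x)\|>1$.*

**Lemma 3.** *Let $X\succ0$ and $0<\theta\le1$. Let $\Pi$ be an orthogonal projection whose kernel has dimension $m$. Then*

$$\phi(\theta X+(1-\theta)\Pi)\le\phi(X)+m\log(1/\theta).$$

*Proof.* Write $X$ in blocks, with index 1 for the range of $\Pi$ and index 2 for its kernel. Let $Z=X_{11}-X_{12}X_{22}^{-1}X_{21}$. Then

$$\phi(X)=\phi(X_{22})+\phi(Z)+\operatorname{tr}(X_{11}-Z),$$

and all three terms are nonnegative. Replacing $X$ by $\theta X+(1-\theta)\Pi$ turns their arguments into $\theta X_{22}$, $\theta Z+(1-\theta)I$ and $\theta(X_{11}-Z)$. The first term grows by at most $m\log(1/\theta)$. The second does not grow, since $\phi$ is convex and $\phi(I)=0$. The third is multiplied by $\theta$. ∎

### A.1 Proof of Theorem 1

We first treat case (b). Translate $u$ to the origin, and subtract from $\bar f$ its affine approximation there. The resulting function $\tilde f$ is convex-concave and satisfies $\tilde f(0,y)\le0\le\tilde f(x,0)$. Define

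$$\varphi(x,y)=\tilde f(x,y)+\tfrac12\|x\|^2-\tfrac12\|y\|^2,\qquad \Theta(x)=\max_{y\in\mathcal Y}\varphi(x,y),$$

and let $\Psi$ be the convex conjugate of $\Theta$.

The function $\Theta$ is finite and convex, with $\Theta(0)=0$ and $\Theta(x)\ge\frac12\|x\|^2$. Hence $\Psi$ is finite, continuous, nonnegative and coercive, and $\Psi(0)=0$. The set $K=\{w:\Psi(w)\le\gamma\}$ is therefore compact and convex, and it contains $0$.

**Step 1: normalized gradients lie in $K$.** Fix $z=(x,y)$, and write $(\xi,\zeta)=\nabla\tilde f(z)$. Then

$$\langle F(z)-F(u),z-u\rangle=\langle\xi,x\rangle-\langle\zeta,y\rangle .$$

Concavity gives $0\le\tilde f(x,0)\le\tilde f(z)-\langle\zeta,y\rangle$. Convexity then gives, for every $x'$,

$$\tilde f(x',y)\ge\tilde f(z)+\langle\xi,x'-x\rangle\ge\langle\xi,x'\rangle-\langle\xi,x\rangle+\langle\zeta,y\rangle .$$

Let $\sigma\ge\gamma$ denote the bracket in (5). We obtain $\Theta(x')\ge\langle\xi,x'\rangle-\sigma$, that is, $\Psi(\xi)\le\sigma$. By convexity,

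$$(\gamma/\sigma)\,\xi\in K.\tag{7}$$

**Step 2: $\Psi$ is curved in all but $2k$ directions.** Fix $w$. Let $x$ attain the supremum defining $\Psi(w)$, and let $y$ attain the maximum defining $\Theta(x)$. By Assumption 3, there is a subspace $\mathcal N_w\subseteq\mathbb R^d$ of codimension at most $2k$ on which both $\nabla^2_{xx}f(x,y)$ and $\nabla^2_{yx}f(x,y)$ have norm at most $2$.

Take a unit vector $e\in\mathcal N_w$. Strong concavity of $\varphi$ in $y$ and optimality of $y$ give

$$\begin{aligned}\Theta(x+te)&\le\varphi(x+te,y)+\tfrac12\|\nabla_y\varphi(x+te,y)-\nabla_y\varphi(x,y)\|^2\\&\le\Theta(x)+t\langle\nabla_x\varphi(x,y),e\rangle+4t^2+o(t^2).\end{aligned}$$

Here we used $\nabla^2_{xx}\varphi=\nabla^2_{xx}f+2I$. Testing the suprema defining $\Psi(w\pm te)$ at the points $x\pm te/8$ yields

$$\Psi(w+te)+\Psi(w-te)-2\Psi(w)\ge t^2/8-o(t^2).\tag{8}$$

**Step 3: $K$ lies near a subspace.** Let $b=65\sqrt{k\gamma}$. Among all tuples $w_1,\dots,w_m\in K$ with $0\le m\le d$, choose one that maximizes

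$$\operatorname{vol}_m(w_1,\dots,w_m)/b^m .$$

Here $\operatorname{vol}_m$ is the volume of the spanned parallelepiped, and the empty tuple has volume $1$. Let $E_x$ be the span of the chosen tuple.

Adding a vector cannot increase the ratio, so every point of $K$ is within distance $b$ of $E_x$. Deleting a vector cannot increase it either, so each $w_i$ is at distance at least $b$ from the span of the others.

We claim that $m<8k$. Suppose not. Keep the first $M=8k$ vectors, and let $V$ be their span. Their dual basis in $V$ satisfies $\|w_i^*\|\le1/b$. For $s\in[-1,1]^M$, put

$$w(s)=\sum_{i=1}^M\frac{1+s_i}{2M}\,w_i\in K .$$

Let $\bar s$ maximize $\Psi(w(s))-\frac{4\gamma}M\|s\|^2$ over the cube, and let $w=w(\bar s)$. Since $0\le\Psi\le\gamma$ on $K$, comparison with $s=0$ gives $\|\bar s\|^2\le M/4$. So at most $2k$ coordinates of $\bar s$ equal $\pm1$.

Consider the vectors $e\in V\cap\mathcal N_w$ with $\langle w_i^*,e\rangle=0$ for each of those coordinates. They form a subspace of dimension at least $M-4k=M/2$. The quadratic form $\sum_i\langle w_i^*,e\rangle^2$ has trace at most $M/b^2$. It is therefore at most $2/b^2$ at some unit vector $e$ of this subspace.

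Moving $w$ to $w\pm te$ changes $\bar s_i$ by $\pm2Mt\langle w_i^*,e\rangle$. For small $t$, the new point stays in the cube. Maximality of $\bar s$ gives

$$\Psi(w+te)+\Psi(w-te)-2\Psi(w)\le2\cdot\frac{4\gamma}M\cdot\frac{8M^2t^2}{b^2}=\frac{512}{4225}\,t^2 .$$

Since $512/4225<1/8$, this contradicts (8) and proves the claim.

By (7), $\operatorname{dist}(\xi,E_x)\le65\sqrt{k/\gamma}\,\sigma$. Apply the same argument to $-\bar f$ with the blocks exchanged. The pure second derivative in Step 2 is then $-\nabla^2_{yy}f$, so the same estimates hold. We obtain a subspace $E_y$ with the same bounds for $\zeta$. Then $E=E_x\times E_y$ satisfies (5), since $65\sqrt2<100$.

**Case (a).** Take $E_y=\mathbb R^p$. The argument for $E_x$ allows a constrained $\mathcal Y$, and it differentiates $\nabla f$ only in $x$. Mollify $f$ in $x$. This preserves Assumption 1 and gives $\|\nabla^2_{xx}f\|\le1$ and $\operatorname{rank}\nabla^2_{yx}f\le k$. So (5) holds for every mollified function. Now let the mollification radius tend to zero along a sequence for which the subspaces converge. ∎

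### A.2 Proof of Theorem 2

Write $u_j=\mathcal R(v_j)$. We first analyze one phase under the condition

$$\|o_{j-1}-u_j\|\le2r_j,\tag{9}$$

and we drop the index $j$ from $u,r,\alpha,\gamma$. Put

$$\sigma_i=\langle F(z_i)-F(u),z_i-u\rangle+\tfrac\Lambda2\|z_i-u\|^2+\gamma .$$

Since $-F(u)\in\partial G_j(u)$ and $G_j$ is $\Lambda$-strongly convex,

$$S_i(u)\ge\sigma_i-\gamma\ge0.\tag{10}$$

At the start of a phase, every $S_i(u)$ is at least $2\gamma$. So each phase makes at least one query.

Whenever the loop test holds, some $\tilde z\in B_j$ has $S_i(\tilde z)>\gamma$ for all $i$. The point $\hat z=(u+\tilde z)/2$ then satisfies

$$S_i(\hat z)\ge\sigma_i/2,\qquad\|\hat z-o_{j-1}\|\le2.5r.\tag{11}$$

In particular, (4) is feasible. Its minimum is attained. Indeed, the $S_i$ are upper semicontinuous, and $\tau(\Sigma)\le\|a_0\|_\Sigma^2\le S_0(z)^2$ is bounded on the feasible set. On a sublevel set of the objective, $\Sigma$ is therefore bounded and $\det\Sigma$ is bounded away from zero.

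Let $E$ be the subspace given by Theorem 1 for $(u,\gamma)$, and let $\Pi$ be the orthogonal projection onto $E^\perp$. Then

$$\alpha^{-1/2}\|\Pi(F(z_i)-F(u))\|\le100\,r\gamma^{-1/2}\sigma_i=\sigma_i/5.\tag{12}$$

Define the linear map $L\zeta=(\zeta,-\langle F(u),\zeta\rangle)$. It satisfies $L^\top a_i=F(z_i)-F(u)$.

**Lemma 4** (accuracy). *When the phase ends, $\|o_j-u\|\le r$.*

*Proof.* The function $\min_iS_i$ is $\Lambda$-strongly concave, and it is nonnegative at $u\in B_j$. Let $\Gamma\le\gamma$ be its maximum on $B_j$. Evaluating it at $(o_j+u)/2$ gives $\Gamma\ge\Gamma/2+\frac\Lambda8\|o_j-u\|^2$. Hence $\|o_j-u\|^2\le4\gamma/\Lambda=r^2$. ∎

Since $\mathcal R$ is nonexpansive, Lemma 4 implies (9) for the next phase, under either type of transition.

**Lemma 5** (progress). *Let $J$ and $J'$ be the values of (4) at consecutive queries of one phase. Then $J'\ge J+1/5$.*

*Proof.* Let $(z,\Sigma)$ and $(z',\Sigma')$ be the minimizers. Write $\Sigma=QQ^\top$ and $\Sigma'=QD^2Q^\top$, with $D$ positive diagonal. Their geometric mean $\Xi=QDQ^\top$ satisfies

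$$\|a\|_\Xi^2\le\|a\|_\Sigma\|a\|_{\Sigma'},\qquad \Xi\preceq\tfrac12(\Sigma+\Sigma'),\qquad(\det\Xi)^2=\det\Sigma\det\Sigma'.$$

Let $\bar z=(z+z')/2$ and $\delta=(z'-z,\ G_j(z')-G_j(z))$. For any constraint of the earlier problem, put $s=S_i(z)$ and $s'=S_i(z')$. Then $s-s'=\langle a_i,\delta\rangle$. Concavity gives $S_i(\bar z)\ge(s+s')/2>0$, so

$$S_i(\bar z)^2\ge\tfrac14(s^2+2ss'+s'^2)=ss'+\tfrac14\langle a_i,\delta\rangle^2 .$$

Thus $\bar z$ is feasible for the earlier problem together with either of the matrices

$$\Sigma_1=\tfrac14(\Sigma+2\Xi+\Sigma'),\qquad\Sigma_2=\Xi+\tfrac14\delta\delta^\top .$$

For both choices, the term $\|\bar z-o_{j-1}\|^2+\operatorname{tr}(\cdot)_\circ$ is at most the average of its values at the two minimizers. For $\Sigma_2$, the extra trace $\|z'-z\|^2/4$ cancels against the parallelogram identity for the first summand. Computing the two determinants gives

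$$J\le\frac{J+J'}2-\max\Big\{\sum_l\log\frac{(1+D_{ll})^2}{4D_{ll}},\ \log\big(1+\tfrac14\delta^\top\Xi^{-1}\delta\big)\Big\}.$$

If some $D_{ll}\le1/2$, the first entry is at least $\log(9/8)$.

Otherwise $\Xi\preceq2\Sigma'$. The new constraint, with vector $a$, has zero slack at $z$. Feasibility of $(z',\Sigma')$ therefore gives $|\langle a,\delta\rangle|\ge\|a\|_{\Sigma'}$. Hence

$$\delta^\top\Xi^{-1}\delta\ge\langle a,\delta\rangle^2/\|a\|_\Xi^2\ge1/2,$$

and the second entry is at least $\log(9/8)$. In both cases, $J'-J\ge2\log(9/8)>1/5$. ∎

**Lemma 6** (range). *Every value $J$ of (4) in phase $j$ satisfies*

$$J\le9k+32k\log\beta-2\log(\gamma_j/5).$$

*The first value in phase 1 is at least $-2\log(3\beta\gamma_1)$.*

*Proof.* For the upper bound, take the point $\hat z$ from (11) and the matrix

$$\Sigma=\alpha^{-1}L\big(\Pi+\beta^{-2}(I-\Pi)\big)L^\top+(\gamma/5)^2e_{n+1}e_{n+1}^\top .$$

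We have $r\|z_i-u\|\le\frac12(r^2+\|z_i-u\|^2)\le\sigma_i/5$. Together with (12) and the Lipschitz bound on $F$, this gives

$$\|a_i\|_\Sigma^2\le\frac{\sigma_i^2}{25}+r^2\|z_i-u\|^2+\frac{\gamma^2}{25}\le\frac{3\sigma_i^2}{25}.$$

So $(\hat z,\Sigma)$ is feasible. The three terms of its objective are at most $9k$, $32k\log\beta$ and $-2\log(\gamma/5)$.

For the lower bound, the choice of $z_0$ gives, for all $z\in B_1$,

$$S_0(z)\le\langle F(z_0)-F(o_0),z_0-z\rangle+2\gamma_1\le18\beta r_1^2+2\gamma_1\le3\beta\gamma_1 .$$

Hence $\tau(\Sigma)\le(3\beta\gamma_1)^2$ for every feasible pair. The other two terms of the objective are nonnegative. ∎

By Lemmas 5 and 6, every phase ends. Let $J_j^-$ and $J_j^+$ be the values of (4) at the first and last queries of phase $j$. The next lemma removes $\kappa$ from the leading term.

**Lemma 7** (reuse of the metric). $J_j^+\le J_{j+1}^-+190k$.

*Proof.* Let $S_i$ and $\hat z$ refer to the last instance of (4) in phase $j$. Use primes for the first instance in phase $j+1$, and let $(z',\Sigma')$ be its minimizer. By Lemma 4 and (9), we have $\|z'-u\|\le4r$ and $\|z'-o_{j-1}\|\le6r$.

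By (3), and since $\Lambda r^2=4\gamma$,

$$S_i'(z')-S_i(z')\le2\gamma+\Lambda r\|z_i-z'\|\le20\gamma+\tfrac\Lambda2\|z_i-u\|^2\le20\sigma_i .$$

The point $\bar z=0.99\hat z+0.01z'$ lies in $B_j$. By concavity and (11),

$$S_i(\bar z)\ge0.495\,\sigma_i+0.01\big(\|a_i\|_{\Sigma'}-20\sigma_i\big)\ge\frac{\sigma_i}5+\frac{\|a_i\|_{\Sigma'}}{100}.$$

Set $\theta=1/40000$ and

$$\bar\Sigma=\theta\,\frac{\alpha'}\alpha\,\Sigma'+\frac{1-\theta}\alpha\,L\Pi L^\top .$$

Since $\alpha'/\alpha\in\{1,4\}$, inequality (12) gives $\|a_i\|_{\bar\Sigma}\le\|a_i\|_{\Sigma'}/100+\sigma_i/5$. So $(\bar z,\bar\Sigma)$ is feasible for the problem defining $J_j^+$. Moreover,

$$\alpha\bar\Sigma_\circ=\theta\,\alpha'\Sigma'_\circ+(1-\theta)\Pi,\qquad\tau(\bar\Sigma)\ge\theta\,\tau(\Sigma').$$

Lemma 3 now gives

$$J_j^+\le9k+J_{j+1}^-+(16k+1)\log40000\le J_{j+1}^-+190k .\qquad∎$$

We can now finish the proof. Let $T_j$ be the number of queries in phase $j$. Lemmas 5–7 and the bound $\gamma_1/\gamma_N\le4^{N-1}$ give

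$$\frac15\sum_{j=1}^N(T_j-1)\le\sum_{j=1}^N(J_j^+-J_j^-)\le J_N^+-J_1^-+190k(N-1)\le193kN+34k\log\beta .$$

Including the two initial evaluations, the total is at most $1000k(N+\log\beta)$. ∎

### A.3 Proofs of Theorem 3 and Corollary 1

Let $\mathcal M(c)=\min_x\{P(x)+\|x-c\|^2\}$. The objective is strongly convex, because $\Phi+\frac12\|\cdot\|^2$ is convex. Call its minimizer $\hat x$, and put $u(c)=(\hat x,y^*(\hat x))$. The optimality conditions read $2(c,0)\in F(u(c))+\partial G(u(c))$. Hence

$$u(c)=\mathcal R\big(u(c)+\tfrac2\Lambda(c,0)\big),\qquad\|u(c)-u(c')\|\le2\|c-c'\|.\tag{13}$$

Write $e=\|w-u(c)\|$. Initially $\|\hat x-x_1\|^2\le\Delta$, so Lemma 1 gives $e\le(1+\kappa)\sqrt\Delta+\bar\Delta_1\le r$. By (13), $\|o_0-\mathcal R(v_1)\|\le2e\le2r$. Steps 4–6 produce the transitions allowed in Theorem 2. Every call to Track therefore satisfies

$$\|o-u(c)\|\le(1-1/A)\,e+r.\tag{14}$$

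Also, $w$ stays in $\mathbb R^d\times\mathcal Y$, since it is a convex combination of points of that set.

**Step 4.** Let $a=\|o-w\|$. By (14), $a\le2e+r$. If $a>5Ar$, then $e\ge2Ar$. It follows that $a\le3e$ and $\|o-u(c)\|\le(1-\frac1{2A})e$. So Step 4 decreases $e$ by at least

$$\frac ra\cdot\frac e{2A}\ge\frac r{6A}.$$

If instead $a\le5Ar$, then $e\le a+\|o-u(c)\|$ and (14) give

$$e\le6A^2r.\tag{15}$$

**Step 5.** Let $\nu$ be the unit direction of the move. By (15), $\langle\hat x-c,\nu\rangle\ge6A^2r$. Hence

$$\mathcal M(c+r\nu)\le\mathcal M(c)-2r\langle\hat x-c,\nu\rangle+r^2\le\mathcal M(c)-\bar r^2 .$$

Since $\mathcal M(x_1)-\inf\mathcal M\le\Delta$, Step 5 is executed at most $\Delta/\bar r^2$ times. By (13), each execution increases $e$ by at most $2\bar r$.

**Number of gradients.** When a radius $r$ is first used, $e\le12A^2r$, by the initialization or by (15). So Step 4 is executed at most $72A^3$ times per radius, plus $12A$ times per execution of Step 5. The number of radii is $O(\log(2\kappa^3r_1/\bar r))$. The number of phases is therefore

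$$N=O\big(\Delta/\varepsilon^2+\log(2\kappa+\bar\Delta_1/\varepsilon)\big).$$

Theorem 2, with one more evaluation for Step 7, gives (6) in the original variables.

**Stationarity.** In the last phase with $r=\bar r$, the tests in Steps 4 and 5 both fail. So $\|\hat x-c\|\le18A^2\bar r$, and $c$ does not change afterwards. At termination, $e\le6A^2\bar r/\kappa^3$.

Let $q(z)=2c-z_x-\nabla_xf(z)$. This map is $2\kappa$-Lipschitz, and

$$x^+=\operatorname{prox}_g(q(w)),\qquad\hat x=\operatorname{prox}_g(q(u(c))).$$

Both $\operatorname{prox}_g$ and $I-\operatorname{prox}_g$ are nonexpansive. Hence $\|x^+-\hat x\|\le2\kappa e$. Likewise, the subgradient $q(w)-x^+\in\partial g(x^+)$ is within $2\kappa e$ of

$$q(u(c))-\hat x=-\nabla\Phi(\hat x)-2(\hat x-c).$$

By Lemma 1, $\nabla\Phi$ is $2\kappa^2$-Lipschitz. Therefore

$$\operatorname{dist}\big(0,\nabla\Phi(x^+)+\partial g(x^+)\big)\le2\|\hat x-c\|+6\kappa^3e\le72A^2\bar r=\varepsilon .\qquad∎$$

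*Proof of Corollary 1.* Let $\mu=\min\{L_f,\epsilon^2/(L_fD^2)\}$, and replace $f$ by $f-\frac\mu2\|y-y_1\|^2$. The new primal function $P_\mu$ satisfies $P_\mu\le P\le P_\mu+\epsilon^2/(2L_f)$. Apply Theorem 3 in case (a), with smoothness constant $2L_f$, $k=p$ and $\Delta_1=D$. It returns an $\epsilon$-stationary point $x$ of $P_\mu$ within the stated budget.

Let $\hat x$ and $\hat x_\mu$ minimize $P+L_f\|\cdot-x\|^2$ and $P_\mu+L_f\|\cdot-x\|^2$. Both objectives are $L_f$-strongly convex. Hence

$$\|x-\hat x_\mu\|\le\epsilon/L_f,\qquad L_f\|\hat x-\hat x_\mu\|^2\le\epsilon^2/(2L_f).$$

The gradient of the envelope at $x$ has norm $2L_f\|x-\hat x\|\le4\epsilon$. ∎

### A.4 Proof of Theorem 4

We lock each link of the chain $H$ from Lemma 2 with a hidden vertex of a cube in $\mathbb R^m$. At most one lock is active at any $x$, so all locks can share the same dual coordinates. All constants in $O(\cdot)$ are absolute.

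**Step 1: the locks.** Let $\zeta_1,\dots,\zeta_m$ be independent random variables. Give them a fixed smooth density with compact support in $(0,1)$ and finite Fisher information. Define

$$S(r)=\mathbb E\max_{i\le m}\Big\{r_i-\frac{i-1+\zeta_i}m\Big\}.$$

This function is smooth, convex and nondecreasing in each coordinate, and $\nabla S$ is a probability vector.

For a unit vector $e$, we have $\partial_eS=\mathbb E[e_I]$, where $I$ is the maximizing index. Differentiating the density once more and applying Cauchy–Schwarz gives $\partial_e^2S=O(m)$, because the scores of the $\zeta_i$ are independent and centered.

If $r_j\ge r_l$ for all $l>j$, then no index $l>j$ attains the maximum in a neighborhood of $r$. In that case, $S(r)$ and $\nabla S(r)$ are determined by $r_1,\dots,r_j$.

Let $\varrho(s)=\sqrt{1+s^2}-1$. For $c\in\mathbb R^m$ and a permutation $\pi$, put

$$V_{c,\pi}(y)=S\big(\varrho(y_{\pi(1)}-c_{\pi(1)}),\dots,\varrho(y_{\pi(m)}-c_{\pi(m)})\big)-S(0).$$

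This function is convex and nonnegative, and it vanishes at $c$. It satisfies

$$\|\nabla V_{c,\pi}\|\le1,\qquad\|\nabla^2V_{c,\pi}\|=O(m),\qquad\|y-c\|_\infty-2\le V_{c,\pi}(y)\le\|y-c\|_\infty.\tag{16}$$

For $t<N$, let $V_t=V_{c^t,\pi^t}$. The vertices $c^t\in\{-3,3\}^m$ and the permutations $\pi^t$ are chosen in Step 3.

Fix a smooth, convex, nondecreasing function $\chi$ that vanishes on $(-\infty,3]$ and has slope $2$ on $[4,\infty)$. Set

$$W=\chi(V_{0,\mathrm{id}}),\qquad Q(v)=v+\varrho(v).$$

Then $W$ is convex and nonnegative, and it vanishes on $[-3,3]^m$. By (16), both $W$ and $Q(V_t)$ are within $O(1)$ of $2\|y\|_\infty$. So $W-Q(V_t)=O(1)$ on all of $\mathbb R^m$.

**Step 2: the instance.** Fix smooth functions $A_0,B_0,b$ with values in $[0,1]$ such that:

- $A_0(s)=0$ for $|s|\le1/3$, and $A_0(s)=1$ for $|s|\ge1/2$;
- $B_0(0)=1$, and $B_0(s)=0$ for $s\ge1/16$;
- $b(0)=0$, and $b(v)=1$ for $v\ge1$.

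For $\xi\in\mathbb R^N$ and $t<N$, define

$$\omega_t(\xi)=A_0(\xi_t)B_0(\|\xi_{>t}\|^2),\qquad D_t(\xi)=H(\xi_{\le t},0)-H(\xi).$$

The functions $\omega_t$ have disjoint supports, and their first two derivatives are $O(1)$. On $\{\|\xi_{>t}\|\le1/4\}$, Lemma 2 gives $\|\nabla D_t\|\le23+152/4=61$, $|D_t|\le16$ and $\|\nabla^2D_t\|\le304$.

We have $Q'\ge1$ on $[0,\infty)$ and $Q''\ge2^{-3/2}$ on $[0,1]$. So there is an absolute constant $K$ such that $v\mapsto KQ(v)-Db(v)$ is convex and nondecreasing on $[0,\infty)$ whenever $|D|\le16$. Define

$$f_0(\xi,y)=H(\xi)-KW(y)+\sum_{t<N}\omega_t(\xi)\Big[D_t(\xi)\,b(V_t(y))+K\big(W(y)-Q(V_t(y))\big)\Big].$$

On the support of $\omega_t$, this equals

$$H-K(1-\omega_t)W-\omega_t\big[KQ(V_t)-D_t\,b(V_t)\big].$$

Hence $f_0$ is concave in $y$, and $\max_yf_0(\xi,y)=H(\xi)$. The maximum is attained at $y=c^t$, or at $y=0$ if $\xi$ lies in none of the supports. By the bounds above, the $\xi\xi$ and $\xi y$ blocks of $\nabla^2f_0$ are $O(1)$, and the $yy$ block is $O(m)$.

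Let $U\in\mathbb R^{d\times N}$ have orthonormal columns $u_1,\dots,u_N$, where $d=N(m+1)$. There is an absolute constant $L_0\ge152$ such that, for every $\nu\in(0,1]$, the function

$$f_1(x,y)=f_0(U^\top x,\ y/\sqrt m)-\frac\nu{2m^2}\|y\|^2$$

is $L_0$-smooth. It is also $(\nu/m^2)$-strongly concave in $y$. Take $\nu=1/(72L_0)$.

Let $\bar H(x)=H(U^\top x)$. The primal function $\Phi_1$ of $f_1$ satisfies $\bar H-4.5\nu\le\Phi_1\le\bar H$. Since $\Phi_1+\frac{L_0}2\|\cdot\|^2$ is convex and $\bar H$ is $L_0$-smooth, for every $e$ we have

$$\langle\nabla\Phi_1(x)-\nabla\bar H(x),e\rangle\le4.5\nu+L_0\|e\|^2 .$$

Optimizing over $e$ gives $\|\nabla\Phi_1-\nabla\bar H\|\le1/2$. By Lemma 2,

$$\langle u_N,x\rangle=0\ \Longrightarrow\ \|\nabla\Phi_1(x)\|>1/2.\tag{17}$$

Also, $\Phi_1(0)-\inf\Phi_1\le13N$ and $y^*(0)=0$.

**Step 3: the adversary.** Split the first $(N-1)m$ queries into $N-1$ stages of $m$ queries each. If the algorithm stops earlier, add dummy queries. At the start of stage $t$, choose $u_t$ orthogonal to the earlier columns and to the $x$-parts of all earlier queries. Every query of stage $t$ then has $\xi_{>t}=0$, where $\xi=U^\top x$.

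Consider the $j$-th query of stage $t$, and let $y$ denote the second argument of $f_0$. Let $\pi^t(j)$ be an unused index $i$ with the largest $|y_i|$. Choose $c_i^t\in\{-3,3\}$ so that $|y_i-c_i^t|=|y_i|+3$. This distance is at least $|y_l-c_l^t|$ for every unused $l$, whatever is chosen later. By Step 1, $V_t(y)$ and $\nabla V_t(y)$ are already determined. By (16), $V_t(y)\ge1$.

The terms of $f_0$ with index greater than $t$ vanish near $\xi$. For $l>t$, every $\partial_l\omega_s(\xi)$ vanishes, and so

$$\partial_{\xi_l}f_0=\partial_lH(\xi)\Big(1-\sum_{s\le t}\omega_s(\xi)\,b(V_s(y))\Big).$$

If $|\xi_t|\le1/2$, the first factor is zero by Lemma 2. Otherwise $\omega_t(\xi)=b(V_t(y))=1$, and the second factor is zero. Thus the value and gradient of $f_1$ at the query depend only on choices already made. All answers are consistent with the final instance.

Finally, choose $u_N$ orthogonal to the other columns, to the $x$-parts of all queries, and to the output. By (17), the output has $\|\nabla\Phi_1\|>1/2$.

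**Step 4: scaling.** Set

$$m=\min\Big\{k,\ \big\lfloor\sqrt{\nu\kappa/L_0}\big\rfloor\Big\},\qquad N=\Big\lfloor\frac{L_f\Delta}{52L_0\epsilon^2}\Big\rfloor,\qquad\lambda=\frac{2L_0\epsilon}{L_f},$$

and let $f(z)=(L_f\lambda^2/L_0)\,f_1(z/\lambda)$. If $m<k$, add $k-m$ dual coordinates $y'$ that enter only through $-\frac\mu2\|y'\|^2$.

For $C_0$ large enough, $m\ge1$ and $N\ge2$. The function $f$ is $L_f$-smooth and $\mu$-strongly concave in $y$. Starting from the origin, its initial gap is at most $\Delta$, and $\Delta_1=0$. After

$$(N-1)m\ge c_0\min\{k,\sqrt\kappa\}\,L_f\Delta\,\epsilon^{-2}$$

queries, the output still satisfies $\|\nabla\Phi\|>\epsilon$. ∎
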